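# Boundary Bias as a Flux: A Short Proof of the Separation Theorem for Local Linear Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Local Linear Attention is motivated by a separation theorem of Zuo et al. (2025). On a bounded domain in $\mathbb R^d$, the integrated risks of global linear, local constant and local linear regression are $\Omega(1)$, $\Theta(n^{-3/(d+3)})$ and $O(n^{-4/(d+4)})$. The existing proof uses stochastic expansions of the estimators and kernel moments computed in boundary coordinates. In this work, we give a short proof that needs neither. First, we obtain the lower bound for the local constant estimator from the divergence theorem and the Cauchy–Schwarz inequality, under a weaker gradient condition. Next, we read both upper bounds off a single normal equation. Finally, we correct one point in the original statement. Without a ridge penalty the local linear rate holds in probability, but the expected error can be infinite. With any fixed positive penalty the rate holds in expectation.

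## 1 Introduction

An attention layer can be viewed as a regression of values on keys, evaluated at a query (Wang et al., 2025). Linear Attention then fits one linear map, Softmax Attention fits a local constant, and Local Linear Attention (LLA) fits a local affine function. Zuo et al. (2025) support LLA with a theorem that separates the risks of these three estimators.

The hardest part of that theorem is the lower bound for the local constant estimator. Its proof expands the random bias uniformly in the bandwidth and describes the boundary layer through the shape operator. It then estimates rotated, truncated kernel moments at each point of the layer. The conclusion, however, concerns only an integral. This raises a question: *can the integrated boundary bias be bounded below without evaluating the bias at any point?*

In this work, we show that it can, and we prove the whole theorem from textbook facts. The contributions are the following.

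- We bound the boundary bias by a flux through the boundary. The argument exchanges two variables of integration and applies the divergence theorem. It uses no curvature, boundary coordinates or concentration inequality.
- We prove both upper bounds in one lemma, without expanding a ratio or a matrix inverse. The kernels, bandwidth matrices and noise distributions are as general as in the original.
- We show that the original expectation bound is false for the unpenalized local linear estimator. For that estimator we prove the bound in probability, which is where the original argument arrives. For the penalized estimator used in LLA we prove it in expectation.

### 1.1 Related Works.

**Attention as Regression.** The theorem consists of Propositions 2.1 and 2.2 of Zuo et al. (2025), made precise in their Theorems A.1 and B.1. Zuo et al. (2026) restate it and refer to the original proof. We know of no other proof of the full statement.

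**Local Polynomial Regression.** Boundary effects in kernel regression are classical (Gasser and Müller, 1979), as is their removal by local linear fitting (Ruppert and Wand, 1994). Our upper bounds use the standard method of controlling the smallest eigenvalue of the local Gram matrix. See Audibert and Tsybakov (2007) and Ching et al. (2026), who treat truncated estimators. Seifert and Gasser (1996) pointed out that the local linear estimator can have infinite variance and proposed ridging. For the unpenalized estimator we use Jacobi's formula, which writes a least squares fit as an average of interpolants (see Berman, 1988).

**Kernel Operators Near a Boundary.** The first-order boundary term of a kernel average also appears in the study of graph Laplacians (Coifman and Lafon, 2006). Closest to our argument is the work of Vaughn et al. (2019). They compute this term in boundary coordinates and show that it integrates to a boundary flux, which is the isotropic form of our Lemma B.1. They deduce that the graph Laplacian has a symmetric weak limit, and remark that symmetry makes this outcome expected. We reverse their reasoning: the flux identity is derived from symmetry, and then converted into a lower bound on the risk.

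### 1.2 Notation.

We write $|\cdot|$ for the Euclidean norm of a vector and the volume of a set, and $\|\cdot\|$ for the norm of $L^2(D)$. On $\partial D$, the inward unit normal is $e$, and $\nabla f=(\partial_e f)e+\nabla_Tf$ splits the gradient into normal and tangential parts. Positive constants $c,C$ may change from line to line. They never depend on the sample size $n$, the query $x$ or the bandwidth $H$.

## 2 Beyond Point-wise Boundary Analysis

In this section, we define the estimators, state the separation, and explain where the proof saves work.

### 2.1 Attention as Kernel Regression

The pairs $(X_i,Y_i)$, $1\le i\le n$, are independent and identically distributed. The key $X_i$ has density $p$ on a bounded set $D\subset\mathbb R^d$. The value is $Y_i=f(X_i)+\varepsilon_i\in\mathbb R^{d_y}$, where, given $X_i$, the noise has mean zero and coordinate variances $\sigma^2(X_i)$. The risk of an estimator is
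$$\mathcal R(\hat f)=\mathbb E\int_D|\hat f(x)-f(x)|^2\,dx .$$

**Estimators.** A global linear estimator $\hat f_{\rm GL}$ is any estimator that is affine in $x$. For a kernel $K$ and a matrix $H\succ0$, put $K_H(v)=(\det H)^{-1/2}K(H^{-1/2}v)$. The local linear estimate $\hat f_{\rm LL}(x)$ is the intercept $\beta$ of the minimizer of
$$\sum_{i=1}^nK_H(X_i-x)\,|Y_i-\beta-W(X_i-x)|^2+\lambda\|W\|_F^2,\tag{1}$$
where $\lambda\ge0$ is fixed. The local constant (Nadaraya–Watson) estimate $\hat f_{\rm NW}(x)$ is obtained by imposing $W=0$. When the minimizer is not unique, we set the estimate to zero.

**Bandwidths.** We use the class of Zuo et al. (2025),
$$\mathcal H_n=\{h^2B:\ n^{-a}\le h\le n^{-b},\ B\succ0,\ \det B=1,\ \kappa(B)\le\kappa_1\},$$
where $\kappa$ is the condition number. As in their proofs, $0<b\le\frac1{d+4}$ and $\frac1{d+3}\le a<1$. The risk at the optimal bandwidth is the infimum of $\mathcal R$ over $\mathcal H_n$.

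### 2.2 Learning Rates of the Three Estimators

The regularity conditions are Assumptions A.1–A.3. They are those of Zuo et al. (2025), with two conditions made explicit: $p$ is positive on $D$, and the noise is not identically zero. The original Lemma A.2 uses both, since it divides by $p(x)$ and bounds the variance from below.

**Global Linear Versus Local Constant.** An affine fit cannot converge to a function that is not affine, whereas local averaging can.

**Proposition 2.1.** *If $f$ is not affine, then at the optimal bandwidth*
$$\mathcal R(\hat f_{\rm GL})=\Omega(1),\qquad \mathcal R(\hat f_{\rm NW})=O(n^{-3/(d+3)}).$$

**Local Constant Versus Local Linear.** The rate of local averaging is sharp when $f$ has a large enough normal derivative somewhere on the boundary.

**Proposition 2.2.** *Suppose that some coordinate of $f$ satisfies $|\partial_ef|>\sqrt{\kappa_1}\,|\nabla_Tf|$ at some point of $\partial D$. Then, for $\lambda>0$ and at the respective optimal bandwidths,*
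$$\mathcal R(\hat f_{\rm NW})=\Omega(n^{-3/(d+3)}),\qquad \mathcal R(\hat f_{\rm LL})=O(n^{-4/(d+4)}).$$
*For $\lambda=0$, the integrated mean squared error of $\hat f_{\rm LL}$ given the keys is $O_p(n^{-4/(d+4)})$.*

Appendices A and B contain the proofs. Appendix B also checks that the original gradient hypothesis implies ours. Appendix C shows that $O_p$ cannot be replaced by an expectation bound when $\lambda=0$.

### 2.3 Boundary Bias as a Flux

**Removing the Denominator.** The error of $\hat f_{\rm NW}(x)$ is a ratio $Z/S$ of sums of independent variables. Cauchy–Schwarz gives $(\mathbb EZ)^2\le\mathbb ES^2\cdot\mathbb E(Z/S)^2$. A lower bound on the risk therefore follows from one on the deterministic function $g(x)=\mathbb EZ$. This replaces the stochastic expansion in the original Lemma A.2.

**Removing the Geometry.** To first order, $g=p\,\nabla f^\top\mu$, where $\mu(x)$ is the first moment of the part of the kernel that lies in $D$. The function $\nabla f^\top\mu$ vanishes outside a layer of volume $O(h)$. Its integral against a bump function is a boundary flux of order $h^2$. By Cauchy–Schwarz, its squared norm is at least of order $(h^2)^2/h=h^3$. This replaces the boundary analysis in the original Lemmas A.3, B.2 and B.3.

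## 3 Limitations and Future Directions

**Scope of the Model.** As in the original theorem, the dimension is fixed, the data are independent and the kernel has compact support. The Gaussian kernel of Softmax Attention would need additional tail estimates.

**Data-Dependent Bandwidths.** The lower bound holds for every deterministic bandwidth in $\mathcal H_n$. We do not treat bandwidths that depend on the sample or on the query.

## A Appendix: Proof of Proposition 2.1

**Assumption A.1.** $D$ is the closure of a bounded domain with $C^2$ boundary.

**Assumption A.2.** $p\in C^1(D)$, $f\in C^2(D)$ and $\sigma^2\in C(D)$, with $p>0$ on $D$ and $\sigma^2\not\equiv0$. Here $C^k(D)$ consists of the restrictions of $C^k$ functions on $\mathbb R^d$.

**Assumption A.3.** $K$ is a bounded radial probability density that vanishes outside the unit ball.

We use only three standard properties of the domain.

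- **(G1)** The points of $D$ within distance $t$ of $\partial D$ have volume at most $Ct$.
- **(G2)** Each $x\in D$ is the vertex of a finite circular cone in $D$, whose radius and opening angle do not depend on $x$.
- **(G3)** $\int_D\operatorname{div}V\,dx=-\int_{\partial D}e^\top V\,dS$ for every $C^1$ vector field $V$.

The objective (1) and the risk both split over output coordinates. Upper bounds add up, and each lower bound below uses one coordinate at a time. We therefore take $d_y=1$.

Throughout, $H=h^2B$ with $\det B=1$ and $\kappa(B)\le\kappa_1$, so the eigenvalues of $B$ lie in $[1/\kappa_1,\kappa_1]$. For a query $x\in D$, put
$$N=nh^d,\qquad w_i=K_H(X_i-x)/n .$$
Then $w_i=0$ unless $|X_i-x|\le\sqrt{\kappa_1}\,h$. Since $K$ and $p$ are bounded,
$$0\le w_i\le C/N,\qquad\sum_i\mathbb Ew_i\le C,\qquad\sum_i\mathbb Ew_i^2\le C/N.\tag{2}$$
The bias of local averaging will be measured by
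$$g(x)=\mathbb E\sum_iw_i\,(Y_i-f(x))=\int_DK_H(y-x)\,(f(y)-f(x))\,p(y)\,dy .$$

### A.1 Integral Error of Global Linear Regression

**Lemma A.1.** *If $f$ is not affine, then $\mathcal R(\hat f_{\rm GL})\ge c$.*

*Proof.* This step is the same as in Zuo et al. (2025). The affine functions form a finite-dimensional, hence closed, subspace of $L^2(D)$. It contains $\hat f_{\rm GL}$ and lies at positive distance from $f$. ∎

### A.2 Point-wise Error of the Two Local Estimators

In this subsection, $H=h^2I$ and $h=n^{-\gamma}$ for a fixed $\gamma\in(0,1/d)$, so $N$ is a positive power of $n$. We start with a crude bound, which will be needed only on an exponentially rare event.

**Lemma A.2.** *Let $Y_*=\max_i|Y_i|$. There is an event $\mathcal A_n$, determined by the keys, on which $|\hat f(x)|\le Cn^{d+2}Y_*$ for all $x\in D$. For $\hat f_{\rm NW}$, and for $\hat f_{\rm LL}$ with $\lambda>0$, it is the whole sample space. For $\hat f_{\rm LL}$ with $\lambda=0$, it has probability at least $1-C/n$.*

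*Proof.* We may assume that the minimizer is unique. The estimate $\hat f_{\rm NW}(x)$ is a weighted average of the $Y_i$, so it is at most $Y_*$ in absolute value.

The estimate $\hat f_{\rm LL}(x)$ is a weighted average of the $Y_i-\hat W(X_i-x)$. Comparing the minimum of (1) with its value at $(0,0)$ gives $\lambda|\hat W|^2\le Cnh^{-d}Y_*^2\le Cn^2Y_*^2$. This settles the case $\lambda>0$.

For $\lambda=0$, let $\mathcal A_n$ be the event that every key is at distance at least $n^{-d-2}$ from the affine hull of any $d$ others. A slab of width $t$ has probability at most $Ct$, so $\mathbb P(\mathcal A_n^c)\le Cn^{d+1}n^{-d-2}=C/n$.

On $\mathcal A_n$, each set $I$ of $d+1$ observations has a unique affine interpolant $\ell_I$. A barycentric coordinate of $x$ is bounded by $\operatorname{diam}D$ divided by an altitude of the simplex, so $|\ell_I(x)|\le Cn^{d+2}Y_*$. Cramer's rule and the Cauchy–Binet formula, applied to the normal equations, give Jacobi's formula
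$$\hat f_{\rm LL}(x)=\frac{\sum_I\pi_I\,\ell_I(x)}{\sum_I\pi_I},\qquad \pi_I=\Big(\det\big[(1,X_i-x)\big]_{i\in I}\Big)^2\prod_{i\in I}w_i\ge0 .$$
Thus $\hat f_{\rm LL}(x)$ obeys the same bound. ∎

**Lemma A.3.** *For all large $n$ and all $x\in D$,*
$$\mathbb E(\hat f_{\rm NW}(x)-f(x))^2\le C\Big(g(x)^2+\frac1N\Big),\qquad \mathbb E\big[\mathbf 1_{\mathcal A_n}(\hat f_{\rm LL}(x)-f(x))^2\big]\le C\Big(h^4+\frac1N\Big).$$

*Proof.* For NW, put $z(u)=1$, $\theta=f(x)$ and $\Lambda=0$. For LL, put
$$z(u)=(1,u),\qquad\theta=(f(x),h\nabla f(x)),\qquad\Lambda=\operatorname{diag}\Big(0,\frac{\lambda}{nh^2}I\Big).$$
Let $z_i=z((X_i-x)/h)$. In both cases the normal equations read
$$(G+\Lambda)(\hat\theta-\theta)=Z-\Lambda\theta,\qquad G=\sum_iw_iz_iz_i^\top,\quad Z=\sum_iw_iz_i(Y_i-\theta^\top z_i).\tag{3}$$
When $G+\Lambda$ is invertible, $\hat f(x)-f(x)$ is the first coordinate of $\hat\theta-\theta$.

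*Step 1: $G$ is bounded below.* By (G2), for small $h$,
$$\mathbb EG\succeq(\min_Dp)\int_{\mathcal C_x}K(u)\,z(u)z(u)^\top du,$$
where $\mathcal C_x$ is an infinite cone with vertex $0$ and fixed opening angle. Since $K$ is radial, it gives the cone positive mass, and the eigenvalues of the integral do not depend on the axis of the cone. They are positive because a nonzero affine function vanishes only on a null set. Hence $\mathbb EG\succeq2c_0I$ for a constant $c_0>0$.

Bernstein's inequality (Boucheron et al., 2013, Chapter 2) states that independent centered variables $\xi_i$ with $|\xi_i|\le s$ and total variance at most $v$ satisfy
$$\mathbb P\Big(\Big|\sum_i\xi_i\Big|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2v+2st/3}\Big).$$
Apply it to each entry of $G-\mathbb EG$, with $t=c_0/(d+1)$ and with $s,v\le C/N$ from (2). Then $G\succeq c_0I$ outside an event of probability at most $Ce^{-cN}$.

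This exceptional event is determined by the keys, and $\mathbb E[Y_*^2\mid X_1,\dots,X_n]\le Cn$. By Lemma A.2, it contributes at most $Cn^{2d+5}e^{-cN}\le C/N$ to either expectation.

*Step 2: the right side of (3) is small.* When $G\succeq c_0I$, we have $|\hat\theta-\theta|\le|Z-\Lambda\theta|/c_0$. Here $|\Lambda\theta|\le C/(nh)\le C/N$. Independence and (2) give
$$\mathbb E|Z|^2\le|\mathbb EZ|^2+C/N .$$
For NW, $\mathbb EZ=g(x)$. For LL, Taylor's theorem gives $|f(X_i)-\theta^\top z_i|\le Ch^2$ whenever $w_i>0$, so $|\mathbb EZ|\le Ch^2$. ∎

### A.3 Integral Error of Local Constant Regression

For general $H=h^2B$, define the truncated first moment and the boundary layer by
$$\mu(x)=\int_DK_H(y-x)(y-x)\,dy,\qquad L=\{x\in D:\operatorname{dist}(x,\partial D)\le\sqrt{\kappa_1}\,h\}.$$
For $x\in D\setminus L$, the whole kernel lies in $D$, so $\mu(x)=0$ by symmetry. Moreover,
$$(f(y)-f(x))\,p(y)=p(x)\nabla f(x)^\top(y-x)+O(|y-x|^2).$$
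Together with (G1), this gives, uniformly in $x$ and $B$,
$$g=p\,\nabla f^\top\mu+O(h^2),\qquad|\mu|\le Ch\,\mathbf 1_L,\qquad|L|\le Ch.\tag{4}$$

### A.4 Proof of Proposition 2.1

**Theorem A.1** (Precise statement of Proposition 2.1). *Under Assumptions A.1–A.3, $\inf_{H\in\mathcal H_n}\mathcal R(\hat f_{\rm NW})=O(n^{-3/(d+3)})$. If $f$ is not affine, then $\mathcal R(\hat f_{\rm GL})=\Omega(1)$.*

*Proof.* Take $H=h^2I$ with $h=n^{-1/(d+3)}$. By (4), $\|g\|^2\le Ch^3$. Integrating Lemma A.3 over $D$ gives $\mathcal R(\hat f_{\rm NW})\le C(h^3+1/N)=O(n^{-3/(d+3)})$. The second claim is Lemma A.1. ∎

## B Appendix: Proof of Proposition 2.2

We keep the setting of Appendix A and add the gradient condition.

**Assumption B.1.** There is a point $y_0\in\partial D$ with $|\partial_ef(y_0)|>\sqrt{\kappa_1}\,|\nabla_Tf(y_0)|$.

**Remark.** Zuo et al. (2025) assume that $|\partial_ef|\ge m>0$ and $|\nabla_Tf|<M$ on a part of $\partial D$ of positive measure, where
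$$c_*^2\kappa_1^{-1}m^2-2c_*\kappa_1^{-1/2}C_*mM>0 .$$
Their constant $c_*$ is a lower bound for the component of a certain vector along a unit direction, and $C_*$ is an upper bound for the norm of the same vector. Thus $c_*\le C_*$, and their condition forces $m>2\sqrt{\kappa_1}M$. It therefore implies Assumption B.1.

### B.1 Integral Bias Estimation

Let $\mu_2=\int u_1^2K(u)\,du>0$, so that $\int K_H(v)vv^\top dv=\mu_2H$.

**Lemma B.1.** *For a fixed $C^1$ vector field $V$, as $h\to0$ and uniformly in $B$,*
$$\int_DV^\top\mu\,dx=\frac{\mu_2h^2}2\int_{\partial D}e^\top BV\,dS+o(h^2).$$

*Proof.* Since $K_H$ is even, exchanging $x$ and $y$ and averaging gives
$$\int_DV^\top\mu\,dx=-\frac12\int_D\int_DK_H(y-x)\,(V(y)-V(x))^\top(y-x)\,dy\,dx .$$
The inner integral is $O(h^2)$ for every $x$. For $x\notin L$ it runs over the whole kernel. Linearizing $V$ then shows that it equals $\mu_2\operatorname{div}(HV)(x)+o(h^2)$, uniformly in $x$ and $B$. Since $|L|\le Ch$, the right side is
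$$-\frac{\mu_2}2\int_D\operatorname{div}(HV)\,dx+o(h^2).$$
Now apply (G3). ∎

**Lemma B.2.** *Under Assumption B.1, $\|g\|^2\ge ch^3$ for all small $h$, uniformly in $B$.*

*Proof.* Replacing $f$ by $-f$ if necessary, assume $\partial_ef(y_0)>0$. For any vector $\tau$,
$$|e^\top B\tau|\le(e^\top Be)^{1/2}(\tau^\top B\tau)^{1/2}\le\sqrt{\kappa_1}\,(e^\top Be)\,|\tau| .$$
By continuity, there is a neighborhood of $y_0$, independent of $B$, in which every boundary point satisfies
$$e^\top B\nabla f\ge(e^\top Be)\big(\partial_ef-\sqrt{\kappa_1}\,|\nabla_Tf|\big)\ge c .$$
Fix a smooth $\varphi\ge0$ supported in this neighborhood, with $\varphi(y_0)>0$. Apply Lemma B.1 to $V=\varphi\nabla f$, and then use (4) and Cauchy–Schwarz:
$$ch^2\le\int_L\varphi\,\nabla f^\top\mu\,dx\le Ch^{1/2}\,\|\nabla f^\top\mu\| .$$
Since $p$ is bounded below, (4) now gives $\|g\|\ge ch^{3/2}-Ch^2$. ∎

### B.2 Integral Error Estimation

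**Lemma B.3.** *Under Assumption B.1, there is $h_0>0$ such that, for all $n$, all $h\le h_0$ and all $B$,*
$$\mathcal R(\hat f_{\rm NW})\ge c\,\big(h^3+\min\{1,1/N\}\big).$$

*Proof.* Write $\Delta=\hat f_{\rm NW}(x)-f(x)$. The number $J$ of positive weights is binomial with parameters $n$ and $q$, where $q\le Ch^d\le1/2$ for small $h$.

If $N<1$, then $\mathbb P(J=0)\ge e^{-2nq}\ge c$. The estimate is zero on this event, so the risk is at least $c\|f\|^2$. This is a positive constant by Assumption B.1. From now on, let $N\ge1$.

*Step 1: bias.* Put $S=\sum_iw_i$. The identity $S\Delta=\sum_iw_i(Y_i-f(x))$ holds even when $S=0$. Also $\mathbb ES^2\le C$ by (2). Therefore
$$g(x)^2=(\mathbb E[S\Delta])^2\le\mathbb ES^2\cdot\mathbb E\Delta^2\le C\,\mathbb E\Delta^2 .$$
Integrating over $D$ and using Lemma B.2 gives $\mathcal R(\hat f_{\rm NW})\ge ch^3$.

*Step 2: variance.* Fix a ball in $D$ on which $\sigma^2\ge c$, and let $x$ lie in the concentric ball of half the radius. For small $h$, the kernel centered at $x$ is supported in the larger ball. Hence $q\ge ch^d$, and $\mathbb P(J>0)\ge1-e^{-nq}\ge c$.

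Given keys with $J>0$, the estimate is a weighted average of $J$ independent values, each of variance at least $c$. Its conditional variance is thus at least $c/J$. By Cauchy–Schwarz,
$$\mathbb E\Delta^2\ge c\,\mathbb E\frac{\mathbf 1_{J>0}}J\ge c\,\frac{\mathbb P(J>0)^2}{\mathbb EJ}\ge\frac cN .$$
Integrating over the smaller ball gives $\mathcal R(\hat f_{\rm NW})\ge c/N$. Averaging the bounds from the two steps proves the lemma. ∎

**Theorem B.1** (Precise statement of Proposition 2.2). *Let Assumptions A.1–A.3 hold.*

1. *Under Assumption B.1, $\inf_{H\in\mathcal H_n}\mathcal R(\hat f_{\rm NW})=\Omega(n^{-3/(d+3)})$.*
2. *For $H=n^{-2/(d+4)}I\in\mathcal H_n$ and any fixed $\lambda>0$, $\mathcal R(\hat f_{\rm LL})=O(n^{-4/(d+4)})$.*
3. *For the same $H$ and $\lambda=0$,*
$$\int_D\mathbb E\big[(\hat f_{\rm LL}(x)-f(x))^2\mid X_1,\dots,X_n\big]\,dx=O_p(n^{-4/(d+4)}).$$

*Proof.* For large $n$, every $H\in\mathcal H_n$ has $h\le h_0$. If $h\ge n^{-1/(d+3)}$, then $h^3\ge n^{-3/(d+3)}$. Otherwise $1/N\ge n^{-3/(d+3)}$. In both cases Lemma B.3 gives the first claim.

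For $h=n^{-1/(d+4)}$, integrating Lemma A.3 gives
$$\mathbb E\big[\mathbf 1_{\mathcal A_n}\|\hat f_{\rm LL}-f\|^2\big]\le Cn^{-4/(d+4)} .$$
When $\lambda>0$, the event $\mathcal A_n$ is the whole sample space, which proves the second claim. When $\lambda=0$, it is determined by the keys and has probability at least $1-C/n$. The third claim then follows from Markov's inequality. ∎

## C Appendix: Infinite Risk Without a Penalty

Theorem B.1 of Zuo et al. (2025) asserts the local linear rate in expectation for $\lambda=0$. The last step of its proof passes from $O_p$ to an expectation. The following multivariate form of the observation of Seifert and Gasser (1996) shows that this step cannot be repaired. It applies to the uniform and Epanechnikov kernels, whatever convention is used for singular fits.

**Proposition C.1.** *In addition to Assumptions A.1–A.3, suppose that $\sigma^2>0$ on $D$ and $K>0$ on the open unit ball. If $\lambda=0$, $n\ge d+1$ and $2\sqrt{\kappa_1}\,h<\operatorname{diam}D$, then $\mathcal R(\hat f_{\rm LL})=\infty$.*

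*Proof.* Fix $x\in D$ and let $U=\{y\in\operatorname{int}D:|H^{-1/2}(y-x)|<1\}$. With positive probability, the keys $X_2,\dots,X_{d+1}$ lie in $U$ and span a hyperplane $\Pi$ that misses $x$, while $X_{d+2},\dots,X_n$ have weight zero. Condition on such keys.

If $X_1\in U\setminus\Pi$, the fit is unique and interpolates the first $d+1$ observations. The coefficient of $Y_1$ in $\hat f_{\rm LL}(x)$ then has absolute value $\operatorname{dist}(x,\Pi)/\operatorname{dist}(X_1,\Pi)$. The conditional mean squared error is therefore at least
$$c\,\operatorname{dist}(x,\Pi)^2\int_U\frac{dy}{\operatorname{dist}(y,\Pi)^2}.$$
This integral diverges because $\Pi$ meets the open set $U$. Hence the mean squared error is infinite at every $x\in D$. ∎
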